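# On clustering network-valued data through feature vectors: a square-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks are often clustered by mapping each one to a feature vector. We determine, up to logarithmic factors, what this costs when there is no node correspondence. Let $\delta$ be the normalized Frobenius distance between two $n$-node networks with weights in $[0,1]$, after the best relabelling. We construct a 1-Lipschitz feature map into a Hilbert space that keeps networks at distance $\delta$ at least $c\,\delta^2/\log^7(n/\delta)$ apart. The exponent 2 cannot be lowered at the expense of further logarithms, and the dependence on $n$ cannot be removed. Consequently, link probability estimates with error at most $\varepsilon$, where $\varepsilon\ge 1/n$, give exact clustering without node correspondence once the models are $C\sqrt{\varepsilon}\log^{7/2}n$ apart.

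For blockmodels with $k\ge C\sqrt n$ equal blocks, the square root is unavoidable. Suppose that distances between networks from different models must be twice those within a model. Up to logarithms, separation $k/n$ suffices if every pair of networks is aligned, whereas $\sqrt{k/n}$ is necessary and sufficient for feature vectors. We do not claim that our feature map can be computed efficiently.

## 1 Introduction

In many data sets each observation is a whole network, such as the connectome of a subject or the ego network of a user. Mukherjee, Sarkar and Lin [18] proposed to cluster such data by turning every network into a vector and clustering the vectors. Graph kernels and learned graph embeddings follow the same plan.

When the networks share their nodes, the method NCGE of [18] uses an estimate of the link probability matrix as the feature vector. It succeeds once the models are much farther apart than the estimation error $\varepsilon$. When there is no node correspondence, the features must be invariant under relabelling, and the method NCLM of [18] uses log-traces of powers of the adjacency matrix. That paper proves that these features concentrate. It leaves open a general separation result, as well as a theoretical comparison of the two methods.

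Traces depend only on the spectrum, so we ask these questions about *all* invariant features. Is there a stable feature vector that separates every two models that are far apart? If so, how much is lost relative to NCGE? General embedding theorems do not settle this, because their losses are far larger than any estimation rate can absorb.

Our answer is that such a feature vector exists, and that the loss is a square root. For weights in $[0,1]$, we construct a 1-Lipschitz feature map that shrinks a distance $\delta$ to no less than $\delta^2$, up to logarithmic factors (Theorem 4.1). It needs no assumption on degrees, rank, eigengaps or smoothness. No feature map has a better exponent (Theorem 4.2). Any graphon estimator can therefore be used without node correspondence, at separation about $\sqrt\varepsilon$ in place of $\varepsilon$ (Corollary 4.3). For blockmodels with at least $C\sqrt n$ equal blocks, ordinary Bernoulli sampling noise forces this loss on every feature map whose between-model distances are to be twice its within-model distances (Theorem 4.4).

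Section 2 reviews earlier work. Section 3 gives the setup and the construction, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Related work

Earlier work falls into two parts: statistical methods for unlabelled networks, and embeddings of the space of such networks.

Sabanayagam, Vankadara and Ghoshdastidar [21] cluster unlabelled networks by sorting nodes by degree. Their guarantees require Lipschitz graphons with bi-Lipschitz degree functions. Agterberg, Tang and Priebe [2] give a two-sample test for low-rank models. Dan [7] compares aligned and unaligned sample sizes in two-sample testing.

The geometry of unlabelled networks under the aligned Frobenius distance is studied in [15]. This space is a quotient of Euclidean space by the symmetric group. The general theorem of Mixon and Qaddura [17] embeds it in Hilbert space with distortion $(n!)^{5/2+o(1)}$, and Blum-Smith et al. [4] show that the optimal distortion is unbounded in $n$. Sharp bounds for an edit distance on disjoint unions of cliques appear in [16]. Davidson and Dym [8] proposed lower Hölder exponents as a measure of the quality of graph features, and studied them for message-passing networks. To our knowledge, no embedding of all bounded-weight networks was known with a fixed exponent and only a polylogarithmic loss in $n$.

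Several ingredients of our proofs come from elsewhere:

- Describing nodes by their links to a few sampled nodes is standard in approximate graph matching and isomorphism testing [3, 6, 9], where two graphs are processed together.
- Gaussian smoothing of an orbit was used to embed flat tori in [1, 12].
- Matching mass level by level in a tree is familiar from transportation distances [13].
- Proposition A.1 is the Frobenius version of an inequality of Pikhurko [20].
- Our lower bounds combine the Fourier argument of Khot and Naor [14] with the parity gadgets of Cai, Fürer and Immerman [5]; see also [19].

## 3 A framework for featurizing networks

Throughout, $n\ge3$, and $c,C$ denote positive absolute constants that may change from line to line. Let $\mathcal W_n$ be the set of symmetric $n\times n$ matrices with entries in $[0,1]$. We write $A\sim P$ if $A$ is an adjacency matrix with independent entries $A_{xx'}\sim\text{Bernoulli}(P_{xx'})$ for $x<x'$.

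We give $[n]$ the uniform probability measure. Thus $\|P\|=\|P\|_F/n$, and the row $P_x\in L^2[n]$ has $\|P_x\|^2=n^{-1}\sum_{x'}P_{xx'}^2$.

### 3.1 Node correspondence present

We observe $T$ networks, each generated from one of $K$ models $\Pi_1,\dots,\Pi_K\in\mathcal W_n$. NCGE forms estimates $\hat P_t$ and the distances $\|\hat P_s-\hat P_t\|$. If every estimate is within $\varepsilon$ of its model and the models are $6\varepsilon$ apart, then within-cluster distances are at most $2\varepsilon$ and between-cluster distances are at least $4\varepsilon$. We want to reproduce this guarantee without labels.

### 3.2 Node correspondence absent

For a permutation $\sigma$, put $P^\sigma_{xx'}=P_{\sigma x,\sigma x'}$. The relevant distance is now
$$\delta(P,Q)=\min_\sigma\|P-Q^\sigma\|.$$
A *feature map* is a map from networks to a Hilbert space that is invariant under relabelling. We build ours in three steps, for a fixed depth $J\ge1$.

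**Anchors.** Let $u=(u_1,\dots,u_{2^J})$ be a list of nodes, called anchors. Let $X$ be a uniform node. Given $X$, draw independent bits
$$Z_l\sim\text{Bernoulli}(q_l(X)),\qquad q_l(x)=\tfrac14+\tfrac12P_{xu_l}.$$
For $0\le j\le J$, let $Z^j=(Z_1,\dots,Z_{2^j})$, and let $p_j$ be its probability mass function. For a function $f$ on $[n]$, put $E_jf(w)=\mathbb E[f(X)\mid Z^j=w]$, and put $E_{-1}f=0$. We regard $E_{j-1}f$ as a function of $w\in\{0,1\}^{2^j}$ through the first half of $w$. Define
$$\Gamma_j:L^2[n]\to\mathcal H_j:=\ell^2(\{0,1\}^{2^j}),\qquad \Gamma_jf=\sqrt{p_j}\,(E_jf-E_{j-1}f).$$
Martingale differences are orthogonal, so $\Gamma=(\Gamma_0,\dots,\Gamma_J)$ is a contraction into $\mathcal H=\bigoplus_j\mathcal H_j$.

**The anchored summary.** Put
$$h_j=2^{-j/2}\sqrt{p_j}\in\mathcal H_j,\qquad M=(\Gamma\otimes\Gamma)P\in\mathcal H\otimes\mathcal H,\qquad S(P,u)=(h_0,\dots,h_J,M).$$
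The $h_j$ record how many nodes of each type there are, at each resolution. The matrix $M$ records how the types are linked. Note that $h_j$ depends only on the first $2^j$ anchors.

**Forgetting the anchors.** Draw the anchors independently and uniformly, and let $\xi$ be an independent standard Gaussian vector. Let $\Psi_J(P)$ be the square root of the density of
$$S(P,u)+2^{-J}\xi .$$
This is a unit vector in an $L^2$ space. Since $S(P^\sigma,u)=S(P,\sigma u)$, the map $\Psi_J$ is a feature map. Finally, for a small absolute constant $c_*$, set
$$\Phi(P)=\left(\frac{c_*\,\Psi_J(P)}{J\,(J+\log n)\,2^J}\right)_{J\ge1}.\tag{1}$$

> **Algorithm 1.** Network Clustering based on Anchored Summaries (NCAS)
>
> 1. **Estimation.** Compute $\hat P_1,\dots,\hat P_T\in\mathcal W_n$ with any graphon estimator.
> 2. **Distances.** Put $\hat D_{st}=\|\Phi(\hat P_s)-\Phi(\hat P_t)\|$.
> 3. **Clustering.** Run single linkage on $\hat D$ until $K$ clusters remain.

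**Note:** Ignoring logarithms, $d^{-2}$ anchors locate the row of a node to within $d$. Forgetting which anchors were used costs the square root of their entropy, a factor $1/d$. This is why a distance $d$ becomes $d^2$. The martingale differences prevent a further loss: at level $j$ the sensitivity of $\sqrt{p_j}$ to $P$ is $2^{j/2}$, but it multiplies an increment of size $2^{-j/2}$.

## 4 Theory

This section states the results and their consequences. The proofs are in Appendix A.

### 4.1 Results on feature maps

**Theorem 4.1.** *For all $P,Q\in\mathcal W_n$ with $\delta=\delta(P,Q)>0$, the feature map (1) satisfies*
$$\frac{c\,\delta^2}{\log^7(n/\delta)}\le\|\Phi(P)-\Phi(Q)\|\le\delta .$$

**Theorem 4.2.** *Let $F$ be any map from $\mathcal W_n$ to a Hilbert space with $\|F(P)-F(Q)\|\le\delta(P,Q)$ for all $P,Q$.*

*(a) If $n^{-1/2}\le d\le c$, there are $P,Q$ with $\delta(P,Q)\ge d$ and $\|F(P)-F(Q)\|\le Cd^2$.*

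*(b) If $n\ge C$, there are $P,Q$ with $\delta(P,Q)\ge c$ and $\|F(P)-F(Q)\|\le C/\sqrt{\log n}$.*

By (a), Theorem 4.1 is optimal up to logarithms at every scale between $n^{-1/2}$ and a constant. By (b), no lower bound that is independent of $n$ is possible.

### 4.2 Results on clustering

**Corollary 4.3.** *Let $\varepsilon\ge1/n$. Suppose that each of the $K$ models is represented in the sample, that every $\hat P_t$ is within $\delta$-distance $\varepsilon$ of its model, and that*
$$\min_{a\ne b}\delta(\Pi_a,\Pi_b)\ge C\sqrt\varepsilon\,\log^{7/2}n .$$
*Then $\hat D_{st}\le2\varepsilon$ within clusters and $\hat D_{st}\ge4\varepsilon$ between clusters. In particular, NCAS recovers the clusters exactly.*

For example, let $T\le n$ networks be drawn from $L$-Lipschitz graphons $f_1,\dots,f_K$, each network with its own uniform latent positions. Take $\Pi_a=(f_a(x/n,x'/n))$. By the Dvoretzky–Kiefer–Wolfowitz inequality, each link probability matrix is within $\delta$-distance $C_L\sqrt{\log n/n}$ of its $\Pi_a$, with probability $1-O(n^{-2})$. The least squares estimator of Gao, Lu and Zhou [11] has error of the same order with probability at least $1-e^{-n}$. So NCAS is exact with probability $1-O(1/n)$ if the graphons are $C_Ln^{-1/4}\log^4n$ apart in $L^2$ under all rearrangements.

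To state a matching lower bound, we name the property in Corollary 4.3. A dissimilarity $D$ between networks *resolves* $d$ on a class $\mathcal B\subset\mathcal W_n$ if there is $r>0$ such that, for all $P,Q\in\mathcal B$ and independent $A\sim P$, $A'\sim Q$,
$$\mathbb P(D(A,A')\le r)\ge0.9\ \text{ if }\delta(P,Q)=0,\qquad \mathbb P(D(A,A')\ge2r)\ge0.9\ \text{ if }\delta(P,Q)\ge d .$$
Let $\mathcal B_{n,k}$ be the class of blockmodels $P_{xx'}=B_{z(x)z(x')}$, where $B\in\mathcal W_k$ and $z$ splits the nodes into $k$ equal blocks.

**Theorem 4.4 (Square-root law).** *Let $k$ divide $n$, with $k\ge C\sqrt n$. Let $\hat P$ be the least squares estimator over $\mathcal B_{n,k}$. On $\mathcal B_{n,k}$:*

*(a) The aligned distance $\delta(\hat P(A),\hat P(A'))$ resolves $C(k/n)\sqrt{\log n}$.*

*(b) The feature distance $\|\Phi(\hat P(A))-\Phi(\hat P(A'))\|$ resolves $C\sqrt{k/n}\,\log^4n$.*

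*(c) There is no feature map $F$ for which $\|F(A)-F(A')\|$ resolves $c\sqrt{k/n}$.*

Part (c) assumes nothing about the continuity, dimension or computational cost of $F$. It covers log moments, graphlet counts, positive definite graph kernels and graph neural network embeddings. The pair of models on which $F$ fails depends on $F$.

| Node correspondence | Method | Separation |
|---|---|---|
| present | feature vectors (NCGE) | $k/n$ suffices |
| absent | aligning every pair | $k/n$ suffices |
| absent | feature vectors | $\sqrt{k/n}$ is necessary and sufficient |

*Table 1: Separation resolved on $\mathcal B_{n,k}$ for $k\ge C\sqrt n$, up to logarithmic factors. The first row uses the labelled distance.*

## 5 Discussion

Summarizing each network separately and then clustering the summaries can be made to work without node correspondence, for arbitrary link probability matrices that can be estimated well enough. The price is a square root in the separation.

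Three limits should be kept in mind. First, $\Psi_J$ involves a mixture of $n^{2^J}$ Gaussians, so it serves as a benchmark for practical features and is not itself a practical method. Second, Theorem 4.4(c) concerns the contrast between feature distances. It does not rule out arbitrary post-processing, since an injective feature map loses no information. Third, we have not determined the right power of the logarithm, or the optimal separation for blockmodels with $k\ll\sqrt n$.

## References

1. I. Agarwal, O. Regev and Y. Tang. Nearly optimal embeddings of flat tori. *APPROX/RANDOM*, 2020.
2. J. Agterberg, M. Tang and C. Priebe. Nonparametric two-sample hypothesis testing for low-rank random graphs of differing sizes. arXiv:2012.09828.
3. S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.* 92, 2002.
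4. B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.
5. J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
6. A. Dahan, M. Grohe, D. Neuen and T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.
7. S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.
8. Y. Davidson and N. Dym. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025.
9. E. Fischer and A. Matsliah. Testing graph isomorphism. *SIAM J. Comput.* 38, 2008.
10. R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
11. C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.* 43, 2015.
12. I. Haviv and O. Regev. The Euclidean distortion of flat tori. *J. Topol. Anal.* 5, 2013.
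13. P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
14. S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334, 2006.
15. E. D. Kolaczyk, L. Lin, S. Rosenberg, J. Walters and J. Xu. Averages of unlabeled networks: geometric characterization and asymptotic behavior. *Ann. Statist.* 48, 2020.
16. J. Liu, W. Wang, Q. Tian and W. Wang. Cluster-graph edit distance: optimal explicit embeddings, metric proxies, and complexity. arXiv:2608.17990.
17. D. G. Mixon and Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156.
18. S. S. Mukherjee, P. Sarkar and L. Lin. On clustering network-valued data. *NIPS*, 2017. arXiv:1606.02401.
19. R. O'Donnell, J. Wright, C. Wu and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.
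20. O. Pikhurko. An analytic approach to stability. *Discrete Math.* 310, 2010.
21. M. Sabanayagam, L. C. Vankadara and D. Ghoshdastidar. Graphon based clustering and testing of networks: algorithms and theory. *ICLR*, 2022.

## A Proofs and related discussions

### A.1 The feature map

We first show that it is enough to align nodes fractionally.

**Proposition A.1.** *Let $P,Q\in\mathcal W_n$. Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent copies of a pair of nodes with uniform marginals. Then*
$$\delta(P,Q)\le3\Delta,\qquad\text{where }\Delta^2=\mathbb E(P_{X_1X_2}-Q_{Y_1Y_2})^2 .$$

*Proof.* By Birkhoff's theorem, the pair has the law of $(X,\sigma X)$ for a random permutation $\sigma$ independent of $X$. Let $\tau,\nu$ be independent copies of $\sigma$, and put $Q^{\sigma,\tau}_{xx'}=Q_{\sigma x,\tau x'}$. Then $\Delta^2=\mathbb E\|P-Q^{\sigma,\tau}\|^2$. Permuting columns gives $\|Q^{\nu,\sigma}-Q^{\sigma,\sigma}\|=\|Q^{\nu,\tau}-Q^{\sigma,\tau}\|$. Hence
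$$\|P-Q^{\sigma,\sigma}\|\le\|P-Q^{\nu,\sigma}\|+\|Q^{\nu,\tau}-P\|+\|P-Q^{\sigma,\tau}\|.$$
Now take expectations. ∎

For the rest of this subsection, put $\lambda=J+\log n$, so that $J+1\le\lambda$. The quality of the anchors is measured by
$$\kappa=\kappa_P(u)=\max_{x,x',\ l\le2^J}\Big(\tfrac l2\|P_x-P_{x'}\|^2-\sum_{i\le l}(P_{xu_i}-P_{x'u_i})^2\Big)\ge0 .$$
We apply $E_j$ to the row-valued function $x\mapsto P_x$, and define
$$D_j=E_jP-E_{j-1}P,\qquad V_j=\mathbb E\big[\|P_X-E_jP\|^2\mid Z^j\big],$$
$$R_j=\sum_{x'}\mathbb P(X=x'\mid Z^j)\,\|P_X-P_{x'}\|^2,\qquad R_{-1}=1 .$$
Thus $D_j$ and $V_j$ are functions of $Z^j$, while $R_j$ is a function of $(X,Z^j)$. For $j\ge0$ we have $R_j=V_j+\|P_X-E_jP\|^2$, and also $\|P_X\|^2\le R_{-1}$. Therefore
$$V_j\le R_j,\qquad\|D_j\|^2\le2R_j+2R_{j-1}.\tag{2}$$

**Proposition A.2 (Localization).**

*(i) For uniform anchors, $\mathbb P(\kappa>t)\le n^2e^{-t}$. Changing one anchor changes $\kappa$ by at most 1.*

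*(ii) For every $u$, every $x$ and $-1\le j\le J$, we have $\mathbb E[\exp(2^jR_j/16)\mid X=x]\le ne^{\kappa/8}$.*

*Proof.* (i) Fix $x,x'$. The variables $W_i=(P_{xu_i}-P_{x'u_i})^2$ are i.i.d. in $[0,1]$, with mean $a=\|P_x-P_{x'}\|^2$. By convexity, $\mathbb Ee^{-W_i}\le1-(1-e^{-1})a\le e^{-a/2}$. So $\exp(la/2-\sum_{i\le l}W_i)$ is a nonnegative supermartingale. The maximal inequality and a union bound give the tail estimate. The second claim holds because $W_i\in[0,1]$.

(ii) The case $j=-1$ is trivial. For $j\ge0$, let $p(w\mid x)$ be the law of $Z^j$ given $X=x$. Then
$$\mathbb P(X=x'\mid Z^j=w)\le\min\Big\{1,\frac{p(w\mid x')}{p(w\mid x)}\Big\}\le\sqrt{\frac{p(w\mid x')}{p(w\mid x)}} .$$
The Hellinger affinity of Bernoulli$(q)$ and Bernoulli$(q')$ is at most $e^{-(q-q')^2/2}$. Therefore
$$\sum_wp(w\mid x)\,\mathbb P(X=x'\mid Z^j=w)\le\exp\Big(-\tfrac18\sum_{i\le2^j}W_i\Big)\le\exp\Big(\frac\kappa8-\frac{2^j}{16}\|P_x-P_{x'}\|^2\Big).$$
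Apply Jensen's inequality to the average defining $R_j$, and sum over $x'$. ∎

We will use two consequences of (ii):
$$\mathbb E[R_j^2\mid X=x]^{1/2}\le C2^{-j}(\kappa+\log n),\qquad\mathbb E(R_j-t)_+\le32\,n\,e^{\kappa/8-2^jt/16}.\tag{3}$$

**Proposition A.3 (Stability).** *For uniform anchors and all $P,Q\in\mathcal W_n$,*
$$\mathbb E_u\|S(P,u)-S(Q,u)\|^2\le C\lambda^2\|P-Q\|^2 .$$

*Proof.* The set $\mathcal W_n$ is convex and $S$ is smooth in $P$. It therefore suffices to show $\mathbb E_u\|\dot S\|^2\le C\lambda^2\|G\|^2$, where a dot denotes the derivative at $P$ in a symmetric direction $G$.

Fix $u$. The derivative of $\log p(Z^j\mid X)$ is
$$\zeta_j=\sum_{l\le2^j}\frac{G_{Xu_l}}2\cdot\frac{Z_l-q_l(X)}{q_l(X)(1-q_l(X))},$$
and we put $\zeta_{-1}=0$. Given $X=x$, the summands are independent, centred and bounded by $2|G_{xu_l}|$. Hence
$$\mathbb E[\zeta_j^4\mid X=x]^{1/2}\le Cg_j(x),\qquad g_j(x):=\sum_{l\le2^j}G_{xu_l}^2 .\tag{4}$$
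The derivative of $\sqrt{p_j}$ is $\frac12\sqrt{p_j}\,\mathbb E[\zeta_j\mid Z^j]$, so
$$\|\dot h_j\|^2\le C2^{-j}\,\mathbb Eg_j(X).\tag{5}$$

Next, $\dot M=(\Gamma\otimes\Gamma)G+(\dot\Gamma\otimes\Gamma)P+(\Gamma\otimes\dot\Gamma)P$. Since $\Gamma$ is a contraction and $P$ is symmetric,
$$\|\dot M\|\le\|G\|+2\|(\dot\Gamma\otimes I)P\| .$$
For fixed $f$, the derivative of $E_jf$ is $\operatorname{Cov}(f(X),\zeta_j\mid Z^j)$. Thus
$$(\dot\Gamma_j\otimes I)P=\sqrt{p_j}\Big(\tfrac12\mathbb E[\zeta_j\mid Z^j]\,D_j+\operatorname{Cov}(P_X,\zeta_j\mid Z^j)-\operatorname{Cov}(P_X,\zeta_{j-1}\mid Z^{j-1})\Big),$$
where the last term is absent for $j=0$. By Cauchy–Schwarz, $\|\operatorname{Cov}(P_X,\zeta_j\mid Z^j)\|^2\le V_j\,\mathbb E[\zeta_j^2\mid Z^j]$. Using (2), and then Cauchy–Schwarz conditionally on $X$ together with (3) and (4), we get
$$\|(\dot\Gamma_j\otimes I)P\|^2\le C\,\mathbb E\big[(\zeta_j^2+\zeta_{j-1}^2)(R_j+R_{j-1})\big]\le C(\kappa+\log n)\,2^{-j}\,\mathbb Eg_j(X).\tag{6}$$

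Now average over $u$. We have $\mathbb E_u\mathbb Eg_j(X)=2^j\|G\|^2$. By Proposition A.2(i), $\mathbb E[\kappa\mid u_l]\le2\log n+2$ for every $l$. So the right sides of (5) and (6) have mean at most $C\|G\|^2\log n$. Summing over the $J+1$ levels finishes the proof. ∎

The next step shows that close summaries force close networks, even when the two lists of anchors are unrelated.

**Proposition A.4 (Decoding).** *Let primes denote the objects built from $(Q,u')$. Suppose that $\kappa_P(u)$ and $\kappa_Q(u')$ are at most $2\log n+3$, and that*
$$\|h_j-h_j'\|\le8\sqrt\lambda\,2^{j/2-J}\quad(0\le j\le J),\qquad\|M-M'\|\le8\sqrt\lambda\,2^{-J/2}.\tag{7}$$
*Then $\delta(P,Q)^2\le C_1\lambda^52^{-J}$, for an absolute constant $C_1\ge1$.*

*Proof.* **A coupling.** Couple $Z$ and $Z'$ so that, for all $j$ and $w$,
$$\mathbb P(Z^j=Z'^j=w)=\min\{p_j(w),p_j'(w)\}.$$
To do so, first match as much mass as possible between equal full strings. Then match as much of the remaining mass as possible between strings with equal prefixes of length $2^{J-1}$, and continue through the shorter prefixes. Match what is left arbitrarily.

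Draw $X$ and $X'$ from their conditional laws given $Z$ and $Z'$, respectively. Both are uniform. Call the resulting probability space $\Omega$.

Define isometries $U_j:\mathcal H_j\to L^2(\Omega)$ by $U_jg=g(Z^j)/\sqrt{p_j(Z^j)}$. Define $U:\mathcal H\to L^2(\Omega)$ by $U(g_0,\dots,g_J)=\sum_jU_jg_j$, and define $U'$ likewise. Both $U$ and $U'$ have norm at most $\sqrt\lambda$.

The sum telescopes to give $U\Gamma f=E_Jf(Z)$. So, on $\Omega\times\Omega$, the function $\bar P=(U\otimes U)M$ is the conditional expectation of $P_{X_1X_2}$ given the two copies of $Z$. Averaging out one argument at a time and using (2) and (3), we get
$$\|P_{X_1X_2}-\bar P\|\le2(\mathbb EV_J)^{1/2}\le C\sqrt\lambda\,2^{-J/2}.\tag{8}$$
The same bound holds for $Q_{X'_1X'_2}$ and $\bar Q=(U'\otimes U')M'$. It remains to compare $\bar P$ with $\bar Q$.

**One level.** Let $g=(\Gamma_j\otimes I)P=\sqrt{p_j}D_j$, a row-valued function. Let $a(w)$ be the ratio of the smaller of $p_j(w),p_j'(w)$ to the larger. Consider $\|U_jg-U_j'g\|^2$. The event $Z^j=Z'^j=w$ contributes $\|g(w)\|^2(1-\sqrt{a(w)})^2$. The event $Z^j\ne Z'^j$ contributes at most $2\sum_w\|g(w)\|^2(1-a(w))$.

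We have $(1-\sqrt a)^2\le1-a$ and $p_j(1-a)\le\min\{p_j,|p_j-p_j'|\}$. So, for every $t>0$,
$$\|U_jg-U_j'g\|^2\le3\sum_wp_j(w)(1-a(w))\|D_j(w)\|^2\le3t\,\|p_j-p_j'\|_1+3\,\mathbb E(\|D_j\|^2-t)_+ .$$
Take $t=C\lambda2^{-j}$ with $C$ large. By (2) and (3), the last expectation is at most $2^{-J}$. By (7),
$$\|p_j-p_j'\|_1\le2\cdot2^{j/2}\|h_j-h_j'\|\le16\sqrt\lambda\,2^{j-J}.$$
Hence $\|U_jg-U_j'g\|^2\le C\lambda^{3/2}2^{-J}$.

**All levels.** The triangle inequality over $j$ gives
$$\|((U-U')\Gamma\otimes I)P\|\le C\lambda^{7/4}2^{-J/2}.$$
Now write
$$\bar P-\bar Q=\big((U-U')\Gamma\otimes U\Gamma\big)P+\big(U'\Gamma\otimes(U-U')\Gamma\big)P+(U'\otimes U')(M-M').$$
Since $P$ is symmetric, each of the first two terms has norm at most $C\lambda^{9/4}2^{-J/2}$. By (7), the third has norm at most $8\lambda^{3/2}2^{-J/2}$. Combining these bounds with (8) and Proposition A.1 gives $\delta(P,Q)\le C\lambda^{9/4}2^{-J/2}$. ∎

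**Proposition A.5 (Forgetting the anchors).** *For all $P,Q\in\mathcal W_n$:*

*(i) $\|\Psi_J(P)-\Psi_J(Q)\|\le C\lambda2^J\delta(P,Q)$.*

*(ii) If $\delta(P,Q)^2>C_1\lambda^52^{-J}$, then $\|\Psi_J(P)-\Psi_J(Q)\|\ge1/2$.*

*Proof.* (i) For two Gaussians with covariance $4^{-J}I$ and means $b,b'$, the squared $L^2$ distance between the root densities is at most $4^{J-1}\|b-b'\|^2$. This squared distance is jointly convex in the two laws. So Proposition A.3 gives the bound $C\lambda2^J\|P-Q\|$. Now minimize over relabellings of $Q$.

(ii) Suppose the distance is below $1/2$. Then so is the total variation distance between the two laws. We can therefore couple $(u,\xi)$ and $(u',\xi')$ so that, with probability at least $1/2$,
$$S(P,u)-S(Q,u')=2^{-J}(\xi'-\xi).\tag{9}$$

As $u$ and $u'$ range over all lists, $h_j-h_j'$ has at most $n^{2^{j+1}}$ possible directions, and $M-M'$ has at most $n^{2^{J+1}}$. These sets of unit vectors are deterministic. Call $\xi$ *typical* if, for every $j$, its inner products with all the directions of $h_j-h_j'$ are at most $4\sqrt{2^j\lambda}$ in absolute value, and its inner products with all the directions of $M-M'$ are at most $4\sqrt{2^J\lambda}$ in absolute value.

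By a union bound, $\xi$ fails to be typical with probability at most $2(J+2)e^{-6\lambda}<0.1$, and the same holds for $\xi'$. Each of $\kappa_P(u)$ and $\kappa_Q(u')$ exceeds $2\log n+3$ with probability at most $e^{-3}<0.05$.

So there is an outcome where (9) holds, both noise vectors are typical, and both values of $\kappa$ are at most $2\log n+3$. Taking the inner product of each nonzero block of (9) with its own direction gives (7). Proposition A.4 then contradicts the assumption on $\delta(P,Q)$. ∎

**Proof of Theorem 4.1.** The upper bound follows from Proposition A.5(i), because $\sum_JJ^{-2}<\infty$ and $c_*$ is small.

For the lower bound, let $J$ be the least nonnegative integer with $C_1(J+\log n)^52^{-J}<\delta^2$. Then $J\ge1$ and $\lambda\le C\log(n/\delta)$. Minimality gives $2^{-J}\ge\delta^2/(2C_1\lambda^5)$. By Proposition A.5(ii), the $J$th coordinate of (1) alone gives
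$$\|\Phi(P)-\Phi(Q)\|\ge\frac{c_*2^{-J}}{2J\lambda}\ge\frac{c\,\delta^2}{\lambda^7}.\qquad∎$$

### A.2 Lower bounds

We use Gallager's theorem on $(3,6)$-regular parity-check codes [10, Chapter 2] in the following form. There is $c_0>0$ such that, for every sufficiently large multiple $m$ of 6, there is a family $\mathcal E$ of $m$ triples on a set $\mathcal V$ of $m/2$ points with two properties:

- Each point lies in six triples.
- Every nonempty subfamily that covers each point an even number of times has at least $c_0m$ members.

Let $\mathcal C\subset\{\pm1\}^{\mathcal E}$ be the group of vectors $y_e=\prod_{v\in e}z_v$, where $z\in\{\pm1\}^{\mathcal V}$. It has at most $2^{m/2}$ elements, and a Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. We can therefore fix $s\in\{\pm1\}^{\mathcal E}$ that differs from every $y\in\mathcal C$ in at least $m/10$ coordinates.

Let $\theta=(\theta_p)$ be a finite family of independent uniform angles, with disjoint sets of indices $I_e$ for $e\in\mathcal E$. For $y\in\{\pm1\}^{\mathcal E}$, obtain $y\theta$ by adding $\pi$ to the angles in $I_e$ whenever $y_e=-1$.

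**Proposition A.6 (Poincaré inequality).** *Let $f$ be a Lipschitz function of $\theta$ with values in a Hilbert space. Suppose that $f(y\theta)=f(\theta)$ for all $y\in\mathcal C$. Then*
$$\mathbb E\|f(\theta)-f(s\theta)\|^2\le\frac4{c_0m}\,\mathbb E\sum_p\|\partial_pf(\theta)\|^2 .$$

*Proof.* Expand $f$ in a Fourier series. For a frequency $\omega$, let $O(\omega)$ be the set of $e$ for which $\sum_{p\in I_e}\omega_p$ is odd. The substitution $\theta\mapsto y\theta$ multiplies $\hat f(\omega)$ by $\prod_{e\in O(\omega)}y_e$. So $\hat f(\omega)=0$ unless $O(\omega)$ covers each point an even number of times.

Frequencies with $O(\omega)$ empty contribute nothing to the left side. Every other frequency with $\hat f(\omega)\ne0$ has $|\omega|^2\ge|O(\omega)|\ge c_0m$, and contributes at most $4\|\hat f(\omega)\|^2$. Parseval's identity finishes the proof. ∎

A *pattern* of amplitude $\rho\le1/8$ is a family $B(\theta)\in\mathcal W_k$ with two properties. Each entry is either constant or of the form $\frac14\pm\rho\cos\theta_p$. For every $y\in\mathcal C$, the matrix $B(y\theta)$ is a relabelling of $B(\theta)$.

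For a permutation $\sigma$, call a position $(x,x')$ *mismatched* if $B(\theta)_{xx'}$ is not constant and differs, as a function of $\theta$, from $B(s\theta)_{\sigma x,\sigma x'}$. Let $N(\sigma)$ be the number of mismatched positions.

**Proposition A.7 (Rigidity).** *Suppose that each angle occurs in at most $\Lambda$ entries. With probability at least $1/2$, every $\sigma$ satisfies*
$$\|B(\theta)-B(s\theta)^\sigma\|^2\ge\rho^2\Big(\frac{cN(\sigma)}{k^2}-C\sqrt{\frac{\Lambda\log k}k}\Big).$$

*Proof.* At a mismatched position, the difference of the two entries divided by $\rho$ is either $\pm2\cos\theta_p$, or $\pm\cos\theta_p-a$ with $a$ independent of $\theta_p$. In both cases its square, truncated at 1, has mean at least an absolute constant $c$.

Sum these truncated squares over the mismatched positions. An angle occurring in $\Lambda_p$ entries affects at most $2\Lambda_p$ terms, and $\sum_p(2\Lambda_p)^2\le4\Lambda k^2$. By the bounded differences inequality, the sum falls below its mean by more than $Ck\sqrt{\Lambda k\log k}$ with probability at most $1/(2\,k!)$. Take a union bound over $\sigma$ and divide by $k^2$. ∎

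**Proposition A.8 (Two patterns).** *There are absolute constants $m_0$ and $0<c_1\le1/5$ with the following properties.*

*(i) If $6\mid m$ and $m_0\le m\le k/18$, there is a pattern with $\rho=m^{-1/2}$, $\Lambda=16$ and entries in $[1/8,1/2]$, for which $\delta(B(\theta),B(s\theta))\ge c_1/\sqrt m$ with probability at least $1/2$.*

*(ii) If $k$ is large, there is a pattern with $\rho=1/8$ and $m\ge c\log k$, for which $\delta(B(\theta),B(s\theta))\ge c_1$ with probability at least $1/2$.*

*Proof.* (i) Let $q=\lfloor k/(18m)\rfloor\ge k/(36m)$. For each *layer* $i\in[q]$, create the nodes
$$(v,a,i)\ \text{ for }v\in\mathcal V,\ a=\pm1,\qquad(e,\eta,i)\ \text{ for }e\in\mathcal E,\ \eta\in\{\pm1\}^e .$$
Call these $9mq$ nodes *rows*. Call the remaining nodes *columns*; there are at least $k/2$ of them. For each column $x$, set
$$B_{(v,a,i),x}=\tfrac14+\rho\cos\theta_{v,i,x},\qquad B_{(e,\eta,i),x}=\tfrac14+\rho\Big(\prod_{v\in e}\eta_v\Big)\cos\theta_{e,i,x}.$$
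For all layers $i,i'$, set $B_{(v,a,i),(e,\eta,i')}=1/2$ if $v\in e$ and $\eta_v=a$. Extend symmetrically, and set all other entries to $1/4$. Let $I_e$ index the angles $\theta_{e,i,x}$.

Suppose that $y\in\mathcal C$ comes from $z$. The relabelling $(v,a,i)\mapsto(v,az_v,i)$, $(e,\eta,i)\mapsto(e,\eta z,i)$ turns $B(\theta)$ into $B(y\theta)$. So $B$ is a pattern.

Fix $\sigma$. Call the row $(v,a,i)$ *faithful* if $\sigma$ sends it to some $(v,a',i)$. Call the row $(e,\eta,i)$ faithful if $\sigma$ sends it to some $(e,\eta',i)$ with $\prod\eta'_v=s_e\prod\eta_v$. If a row $r$ is unfaithful, then $(r,x)$ is mismatched for every column $x\ne\sigma r$. Let $b_i$ be the number of unfaithful rows in layer $i$.

Suppose first that $\sum_ib_i\ge mq/100$. Then $N(\sigma)\ge ck^2$. On the event of Proposition A.7, the squared distance is at least $c/m$, provided that $m_0$ is large.

Suppose now that $\sum_ib_i<mq/100$. Fix layers $i,i'$. Define $z_v$ by $\sigma(v,1,i)=(v,z_v,i)$ when this row is faithful, and put $z_v=1$ otherwise. At least $m/10$ triples have $s_e\ne\prod_{v\in e}z_v$. Discard those for which $(e,\mathbf 1,i')$ is unfaithful, or $(v,1,i)$ is unfaithful for some $v\in e$. This removes at most $6b_i+b_{i'}$ triples.

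For each remaining $e$, we have $\sigma(e,\mathbf 1,i')=(e,\eta',i')$ with $\eta_v'\ne z_v$ for some $v\in e$. At the position $((v,1,i),(e,\mathbf 1,i'))$, the two matrices then have entries $1/2$ and $1/4$. These positions are distinct for distinct $(e,i,i')$, so
$$\|B(\theta)-B(s\theta)^\sigma\|^2\ge\frac1{16k^2}\Big(\frac{q^2m}{10}-7q\sum_ib_i\Big)\ge\frac cm .$$

(ii) Let $m$ be the largest multiple of 6 with $2^m\le k$, so that $|\mathcal C|\le\sqrt k$. Take rows $(y,i)$ with $y\in\mathcal C$ and $i\le k/(2|\mathcal C|)$, and columns $(e,x)$ with $e\in\mathcal E$ and $x\le k/(2m)$. Set
$$B_{(y,i),(e,x)}=\tfrac14+\tfrac18\,y_e\cos\theta_{e,i,x}.$$
Extend symmetrically, and set all other entries, including those of unused nodes, to $1/4$. Let $I_e$ index the angles $\theta_{e,i,x}$. Since $\mathcal C$ is a group, this is a pattern, with $\Lambda\le2\sqrt k$.

If $\sigma(y,i)=(y',i)$ for some $y'$, then $y_e\ne s_ey'_e$ for at least a tenth of the triples, and all the corresponding positions in this row are mismatched. Otherwise, the row is mismatched at all columns but at most one. So $N(\sigma)\ge ck^2$ for every $\sigma$, and Proposition A.7 applies. ∎

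**Proof of Theorem 4.2.** Take a pattern with $k=n$, and put $f(\theta)=F(B(\theta))$. Each entry depends on at most one angle, so almost everywhere
$$\sum_p\|\partial_pf\|^2\le\sum_p\|\partial_pB\|^2\le\rho^2 .$$
By Proposition A.6, every event of probability at least $1/2$ contains a $\theta$ with $\|f(\theta)-f(s\theta)\|\le C\rho/\sqrt m$.

For (a), use Proposition A.8(i), with $m$ the largest multiple of 6 not exceeding $c_1^2/d^2$. The range of $d$ ensures that $m_0\le m\le n/18$. The two matrices are at least $d$ apart, and their features are within $C/m\le Cd^2$. For (b), use Proposition A.8(ii). ∎

### A.3 Clustering

**Proof of Corollary 4.3.** By Theorem 4.1, each $\Phi(\hat P_t)$ is within $\varepsilon$ of the feature vector of its model. Distinct models have $\delta\ge1/n$, so their feature vectors are at least $c\delta^2/(2\log n)^7\ge6\varepsilon$ apart. The triangle inequality gives both bounds on $\hat D$. Single linkage therefore completes every cluster before it joins two different ones. ∎

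**Proof of Theorem 4.4.** (a) and (b). We break ties in the definition of $\hat P$ so that relabelled networks receive relabelled estimates. Then $\Phi\circ\hat P$ is a feature map.

We recall the standard error bound of [11]. Optimality of $\hat P$ gives $\|\hat P-P\|_F^2\le2\langle A-P,\hat P-P\rangle$. Hence $\|\hat P-P\|_F$ is at most twice the largest Frobenius norm of a projection of $A-P$ onto one of at most $k^n$ subspaces. Each subspace is spanned by $P$ and the block-constant matrices of one partition, so it has dimension at most $k^2+1$.

The diagonal of $A-P$ contributes at most $\sqrt n$. Hoeffding's inequality, with a union bound over $1/2$-nets of the unit spheres of these subspaces, gives
$$\|\hat P-P\|_F^2\le C(k^2+n\log k)$$
with probability at least $1-e^{-n}$. Since $k\ge\sqrt n$, this implies $\|\hat P-P\|\le\varepsilon:=C(k/n)\sqrt{\log n}$. Take $r=2\varepsilon$. Then (a) follows from the triangle inequality, and (b) follows from Corollary 4.3.

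(c) Suppose that a feature map $F$ resolves $d$ with threshold $r$. The Gaussian kernel is positive definite, so there is a feature map $H$ with
$$\langle H(A),H(A')\rangle=\exp\big(-\|F(A)-F(A')\|^2/(2r^2)\big).$$
In particular, $\|H\|=1$. For all $P,Q\in\mathcal B_{n,k}$ with $\delta(P,Q)\ge d$, expanding the square gives
$$\|\mathbb E_PH-\mathbb E_QH\|^2\ge2\big(0.9e^{-1/2}-0.1-e^{-2}\big)>\tfrac12 .\tag{10}$$

Let $b=n/k$, and let $m=6\lceil C_2b\rceil$ for a large constant $C_2$. The assumption $k\ge C\sqrt n$ ensures that $m\le k/18$. Take the pattern $B(\theta)$ of Proposition A.8(i), and let $P(\theta)\in\mathcal B_{n,k}$ be the blockmodel with this block matrix and a fixed partition.

A permutation of the $n$ nodes induces a coupling of two uniform blocks. So Proposition A.1, applied in $\mathcal W_k$, shows that with probability at least $1/2$,
$$\delta(P(\theta),P(s\theta))\ge\frac{c_1}{3\sqrt m}.\tag{11}$$

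Put $f(\theta)=\mathbb E_{P(\theta)}H(A)$. This function is smooth and invariant under $\mathcal C$. We have $\partial_pf=\mathbb E[H(A)\ell_p]$, where $\ell_p$ is the derivative of the log-likelihood in $\theta_p$. Different angles affect disjoint sets of node pairs, so the $\ell_p$ are independent and centred. Each angle affects at most $8b^2$ pairs, whose link probabilities lie in $[1/8,1/2]$ and have derivative at most $m^{-1/2}$ in absolute value. Hence $\mathbb E\ell_p^2\le Cb^2/m$.

Bessel's inequality now gives $\sum_p\|\partial_pf\|^2\le Cb^2/m$. By Proposition A.6,
$$\mathbb E\|f(\theta)-f(s\theta)\|^2\le\frac{Cb^2}{m^2}<\frac14$$
if $C_2$ is large. If $d\le c_1/(3\sqrt m)$, then (10) and (11) make this expectation at least $1/4$, a contradiction. Therefore $d>c_1/(3\sqrt m)\ge c\sqrt{k/n}$. ∎
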